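# A SHORT PROOF OF A CORRECTED SURE SCREENING THEOREM FOR CUMULATIVE DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening chooses its conditioning sets from the data, so its theory must control many regressions at once. We revisit the sure screening theorem of Zhou, Zhu, Xu and Li (2020), in which the signal exceeds a multiple of $n^{-\varpi}$, the dimension satisfies $\log p=o(n^{\vartheta})$, and $2\varpi+\vartheta<3/5$. The theorem is false as printed: we give a counterexample whenever $\varpi+2\vartheta>3/5$. For all remaining exponents we give a short proof under the original hypotheses and two regularity conditions, namely parameter sets of controlled size and residual variances bounded away from zero. Neither condition can simply be dropped. If the active covariates are sub-Gaussian, the same proof covers the whole printed range. The argument compares two residual sums of squares and needs neither an expansion nor the consistency of the least squares estimator.

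KEY WORDS: Cumulative divergence; forward screening; lower tail inequality; nonlinear least squares; sure screening property.

## 1. INTRODUCTION

When covariates far outnumber observations, it is common to discard most of them before fitting a model. Fan and Lv (2008) formulated the basic requirement for this step: with probability tending to one, no active covariate is lost. Wang (2009) established this sure screening property for forward linear regression. Zhou, Zhu, Xu and Li (2020), ZZXL hereafter, proposed a forward procedure that needs no model for the response. It regresses each candidate on the covariates already chosen, and scores the residual by its cumulative divergence (CD) given the response. Their main result, Theorem 4, asserts that every small working set that omits active covariates leaves at least one of them with a score above the threshold.

The argument of ZZXL is the only one we know for that theorem. It rests on an exponential inequality for the nonlinear least squares estimator (their Lemma 2) and a five-term deviation bound for the estimated CD (their Proposition 1). Both are proved in a supplement, which we have not consulted. Related results concern other statistics. Fang et al. (2022) treat a kernel measure with a given conditioning set, and Chatterjee, Niu and Bhattacharya (2026) treat sequential screening by nearest neighbors. Kuchibhotla et al. (2018) bound linear least squares estimators uniformly over submodels.

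Uniformity is the delicate point. In Proposition 1 of ZZXL, the maximum over working sets stands outside the probability, whereas their Theorem 4 needs it inside. This gap cannot be closed in general. We therefore prove a corrected statement and show that the corrections are needed.

This paper makes three contributions. (1) We give a short proof of the uniform conclusion, with the original statistic, threshold and working-set size. We add conditions (C1) and (C2) below, on the parameter sets and the residual variances, and require either $\varpi+2\vartheta\le3/5$ or sub-Gaussian active covariates. (2) We show that the conclusion can fail at every other exponent pair in the printed range, and that neither (C1) nor (C2) can be deleted. (3) For linear conditional means fitted by ordinary least squares, we obtain the result in (1) without assuming (C1) or (C2).

The simplification comes from never locating the least squares estimator. We add a small multiple of one bounded function of the response to the residual. A lower bound on the resulting sum of squares then gives a lower bound on the CD. The ingredients are classical. Perturbing a minimization problem to learn about its minimizer underlies the envelope theorem (Danskin, 1966), and witness functions for norms are used by Gretton et al. (2012). Averages of nonnegative variables have light lower tails (Maurer, 2003), a fact applied to least squares by Oliveira (2016). Taking infima over small parameter cells goes back to Wald (1949).

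Section 2 reduces the problem to two inequalities. Section 3 states the screening theorem and its sharpness. Section 4 gives examples concerning (C1) and (C2), and Section 5 concludes. The proofs are in the Appendix and use no result of ZZXL.

## 2. THE CUMULATIVE DIVERGENCE OF A RESIDUAL

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ has mean zero and the law may depend on $n$. Write $E_n$ for the sample average. Let $H$ and $H_n$ be the distribution function of $Y$ and its empirical version, and put
$$\|f\|^2=\int f^2\,dH,\qquad D_n=\sup_y|H_n(y)-H(y)|.$$

Fix a working set $\mathcal F\subseteq\{1,\dots,p\}$ and an index $k\notin\mathcal F$. We omit the subscript $k|\mathcal F$ where possible. Suppose that $E(X_k\mid\mathbf x_{\mathcal F})=g(\mathbf x_{\mathcal F},\beta_0)$ for some $\beta_0$ in a parameter set $\Theta$. Define
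$$r_\beta=X_k-g(\mathbf x_{\mathcal F},\beta),\qquad \delta=r_{\beta_0},\qquad \sigma^2=E\delta^2,\qquad \widehat r=r_{\widehat\beta},$$
where $\widehat\beta$ minimizes $E_nr_\beta^2$ over $\Theta$. Set
$$\Omega(y)=E\{\delta\,\mathbf 1(Y<y)\},\qquad \widehat\Omega(y)=E_n\{\widehat r\,\mathbf 1(Y<y)\}.$$
The population and sample scores of ZZXL are
$$\omega=\|\Omega\|^2/\sigma^2,\qquad \widehat\omega=\int\widehat\Omega^2\,dH_n\Big/E_n\widehat r^{\,2}.$$

Assume $\omega>0$, and introduce the witness
$$\phi=\phi(Y)=\|\Omega\|^{-1}\int\mathbf 1(Y<y)\,\Omega(y)\,dH(y).$$
Fubini's theorem and the Cauchy–Schwarz inequality give
$$|\phi|\le1,\qquad E(\delta\phi)=\|\Omega\|\le\sigma,\qquad E_n(\widehat r\phi)\le\|\widehat\Omega\|.\tag{2.1}$$
The residual $\delta$ is orthogonal to all square integrable functions of $\mathbf x_{\mathcal F}$. For any such function $h$ and any $\varepsilon>0$, the inequality $(\delta+z)^2\ge\delta^2+2\delta z$ therefore yields
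$$E\{X_k-h(\mathbf x_{\mathcal F})+\varepsilon\phi\}^2\ge\sigma^2+2\varepsilon\|\Omega\|.\tag{2.2}$$
The following deterministic statement turns a sample version of (2.2) into a bound on $\widehat\omega$.

**Proposition 1.** *Suppose that $0<2\varepsilon<\|\Omega\|$ and*
$$\inf_{\beta\in\Theta}E_n(r_\beta+\varepsilon\phi)^2\ge\sigma^2+2\varepsilon\|\Omega\|-2\varepsilon^2,\tag{2.3}$$
$$E_n\delta^2\le\sigma^2+\varepsilon^2.\tag{2.4}$$
*Then $E_n\widehat r^{\,2}>0$ and*
$$\widehat\omega\ge\frac{(\|\Omega\|-2\varepsilon)^2}{\sigma^2+\varepsilon^2}-D_n.$$

Neither hypothesis involves $\widehat\beta$. Inequality (2.3) concerns lower tails of nonnegative variables, so fourth moments suffice for it. Only the single average in (2.4) requires light tails.

## 3. THE SURE SCREENING PROPERTY

Let $\mathcal A$ be the active set, that is, the smallest set for which $Y$ and $\mathbf x$ are independent given $\mathbf x_{\mathcal A}$. The forward procedure starts from $\mathcal F=\varnothing$ and adds the index with the largest $\widehat\omega_{k|\mathcal F}$, as long as that score exceeds a threshold $\nu$.

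We recall the hypotheses of Theorem 4 of ZZXL under their original labels. All bounds are uniform in $n$, $k$ and $\mathcal F$.

**A2.** Each $E(X_k\mid\mathbf x_{\mathcal F})$ belongs to a known parametric family $g_{k|\mathcal F}$, as in Section 2.

**A3.** There are $C>0$ and $\varpi\in[0,1/2)$ such that $\max_{k\in\mathcal F^c\cap\mathcal A}\omega_{k|\mathcal F}>Cn^{-\varpi}$ whenever $\mathcal F^c\cap\mathcal A\ne\varnothing$.

**(B1)** $\log p=o(n^\vartheta)$, where $\vartheta>0$.

**(B2)** For all $\beta$, $|g|\le G(\mathbf x_{\mathcal F})$ and $|\partial g/\partial\beta_l|\le G_l(\mathbf x_{\mathcal F})$, where $G$, $G_l$ and $X_k$ have bounded fourth moments. The second and third derivatives have similar envelopes. The eighth moments of $\delta$ and $\partial g/\partial\beta_l$ are bounded.

**(B3)** The absolute row sums of $\{\operatorname{var}(\mathbf x_{\mathcal F})\}^{-1}$ are less than a constant $c_0$.

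**(B4)** $|\mathcal A|=O(n^{1/5-\gamma})$ for some $\gamma\in(0,1/5]$.

**(B5)** $E|X_k|^m\le m!M^{m-2}\upsilon/2$ for all $m\ge2$. The same bound holds for $g$ and $\partial g/\partial\beta_l$ at $\beta_0$.

ZZXL further require $|\mathcal F|\le s$ for a sequence $s$, with
$$s=o(n^{1/5}),\qquad 2\varpi+\vartheta<3/5.\tag{3.1}$$
Let $\mathfrak F_s$ be the family of all $\mathcal F$ with $|\mathcal F|\le s$ and $\mathcal F^c\cap\mathcal A\neq\varnothing$. Their claim is that, for $\mathfrak F=\mathfrak F_s$ and $\nu<Cn^{-\varpi}/2$,
$$\operatorname{pr}\Big(\min_{\mathcal F\in\mathfrak F}\ \max_{k\in\mathcal F^c\cap\mathcal A}\widehat\omega_{k|\mathcal F}>\nu\Big)\to1.\tag{3.2}$$

These hypotheses do not specify the parameter set, and they allow the denominator of $\omega$ to degenerate. We add two conditions, needed only for $k\in\mathcal A$ and $|\mathcal F|\le s$.

**(C1)** $\Theta\subset\mathbb R^d$ is compact, its diameter is at most $n$, and $d\le n^{2/5}$. The envelopes in (B2) apply on its convex hull.

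**(C2)** $\sigma_{k|\mathcal F}\ge\sigma_0$ for a constant $\sigma_0>0$.

Compactness is the usual setting for nonlinear least squares (Jennrich, 1969). For linear $g$, (C2) follows from (B3).

**Theorem 1.** *Assume A2, A3, (B1), (B2), (B5), (C1), (C2) and (3.1). Let $\mathfrak F\subseteq\mathfrak F_s$ be a nonempty, nonrandom family, for example $\mathfrak F_s$ itself. Suppose that at least one of the following holds:*

1. *$\varpi+2\vartheta\le3/5$;*
2. *$\log|\mathfrak F|=o\{n^{(1-\varpi)/2}\}$;*
3. *$\max_{k\in\mathcal A}E\exp(c_1X_k^2)$ is bounded for some constant $c_1>0$.*

*Then (3.2) holds whenever $\nu\le\rho Cn^{-\varpi}$ for a fixed $\rho<1$. In particular, it holds for $\nu<Cn^{-\varpi}/2$.*

With $\mathfrak F=\mathfrak F_s$, the event in (3.2) prevents the procedure from stopping at a set of size at most $s$ that misses an active index. Case 2 includes a single prescribed working set, throughout the range (3.1). The proof does not use (B3), (B4), the higher derivatives of $g$, or identifiability of $\beta_0$.

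The next theorem shows that the boundary in case 1 is exact.

**Theorem 2.** *Let $\varpi\ge0$ and $\vartheta>0$ satisfy $2\varpi+\vartheta<3/5<\varpi+2\vartheta$. There are models satisfying A2, A3, (B1)–(B5), (C1), (C2) and (3.1), for all large $n$, in which*
$$\min_{\mathcal F\in\mathfrak F_s}\ \max_{k\in\mathcal F^c\cap\mathcal A}\widehat\omega_{k|\mathcal F}=o_p(n^{-\varpi}).$$
*Hence, for $\mathfrak F=\mathfrak F_s$ and $\nu=Cn^{-\varpi}/4$, the probability in (3.2) tends to zero.*

In these models $\beta_0$ is a scalar interior point of $\Theta$, $E(\partial g/\partial\beta)^2=1$ at $\beta_0$, and $Er_\beta^2-\sigma^2\ge(\beta-\beta_0)^2$. The customary identifiability conditions would therefore not repair the printed statement.

A linear model with unrestricted coefficients has no envelope $G$, so it falls outside (B2). Since it is the natural choice in practice, we cover it separately.

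**Corollary 1.** *If $g(\mathbf x_{\mathcal F},\beta)=\beta^{\mathrm T}\mathbf x_{\mathcal F}$ and $\Theta=\mathbb R^{|\mathcal F|}$, then Theorem 1 holds with (B3) in place of (B2), (C1) and (C2).*

## 4. EXAMPLES

Two small examples show that neither (C1) nor (C2) can be deleted from Theorem 1. In both, $p$ is fixed, the covariates are bounded and uncorrelated, $\mathcal A=\{1\}$, $\varpi=0$ and $\vartheta=1/10$. A *sign* is a variable uniform on $\{-1,1\}$. Unless another model is specified, here and in the proof of Theorem 2, we use
$$g_{k|\mathcal F}(\mathbf x_{\mathcal F},\beta)=E(X_k\mid\mathbf x_{\mathcal F})+\beta,\qquad\beta\in[-2,2].\tag{4.1}$$
For a response with values in $\{0,1\}$,
$$\omega=\operatorname{pr}(Y=1)\,[E\{\delta\,\mathbf 1(Y=0)\}]^2/\sigma^2,\tag{4.2}$$
and $\widehat\omega$ is the sample analogue.

**Example 1 (unbounded parameter set).** Let $Y=X_1$ be a sign, and let $X_2$ be independent of it and uniform on $[-1,1]$. Take $g_{1|\{2\}}=\sin(\beta X_2)$ with $\beta\in\mathbb R$ and $\beta_0=0$. All conditions except (C1) hold. The observed values of $X_2$ are almost surely linearly independent over the rationals. By Kronecker's density theorem, the fitted vectors are dense in $[-1,1]^n$, so $\inf_\beta E_nr_\beta^2=0$. Thus either $\widehat\beta$ does not exist or $\widehat\omega$ has the form $0/0$.

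**Example 2 (vanishing residual variance).** Let $U,X_2,X_3$ be independent signs. Independently, let $T=3n^{1/2}$ with probability $1/(9n)$, and $T=1$ otherwise. Put
$$X_1=X_2X_3+UT/n,\qquad Y=\mathbf 1(X_1\le1).$$
Since $ET\to1$ and $ET^2\to2$, (4.2) gives $\omega_{1|\{2,3\}}\to3/128$. For the other working sets, $\omega_{1|\mathcal F}\to3/64$. All conditions except (C2) therefore hold with $C=1/50$.

For $\mathcal F=\{2,3\}$, the fitted residual is $\{UT-E_n(UT)\}/n$. By Chebyshev's inequality, $E_n(UT)\to0$ and $E_n\{UT\mathbf 1(Y=0)\}\to1/4$ in probability. With probability tending to $1-e^{-1/9}$, some $T_i$ equals $3n^{1/2}$. On that event $E_nT^2\ge9$, and so $\widehat\omega_{1|\mathcal F}\le1/192+o_p(1)$. Hence (3.2) fails at $\nu=1/150<C/2$.

## 5. CONCLUDING REMARKS

Sure screening asks only for a lower bound on a score. For the CD, such a bound follows from (2.3), (2.4) and the inequality $E_n\widehat r^{\,2}\le E_n\delta^2$. Theorem 1 consequently holds for any estimator in $\Theta$ that fits the sample at least as well as $\beta_0$.

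Like the original theorem, our results concern a deterministic threshold and do not bound the number of steps. Theorem 2 refutes the uniform assertion (3.2), but it does not show that the algorithm visits the offending set. We also leave open whether, for ordinary least squares, (B5) suffices throughout the range (3.1).

## APPENDIX: LEMMAS AND PROOFS

### Appendix A: Two Standard Lemmas

**Lemma 1** (Dvoretzky–Kiefer–Wolfowitz inequality; Massart, 1990). *For every distribution function $H$ and every $z>0$, $\operatorname{pr}(D_n>z)\le2e^{-2nz^2}$.*

**Lemma 2** (Chernoff's bound). *Let $t,K>0$ and $0<\lambda\le t/(2K)$. If $E\{W^2e^{\lambda\max(W,0)}\}\le K$, then the average of $n$ independent copies of $W$ satisfies*
$$\operatorname{pr}(E_nW>EW+t)\le e^{-n\lambda t/2}.$$

PROOF OF LEMMA 2: Since $e^z\le1+z+z^2e^{\max(z,0)}$,
$$Ee^{\lambda W}\le1+\lambda EW+K\lambda^2\le\exp(\lambda EW+\lambda t/2).$$
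Apply Markov's inequality to $\exp(n\lambda E_nW)$. □

### Appendix B: Proof of the Screening Theorem

PROOF OF PROPOSITION 1: By the definition of $\widehat\beta$ and (2.4), $E_n\widehat r^{\,2}\le\sigma^2+\varepsilon^2$. Hence (2.3) and $|\phi|\le1$ give
$$2\varepsilon E_n(\widehat r\phi)=E_n(\widehat r+\varepsilon\phi)^2-E_n\widehat r^{\,2}-\varepsilon^2E_n\phi^2\ge2\varepsilon(\|\Omega\|-2\varepsilon).$$
By (2.1), $\|\widehat\Omega\|\ge\|\Omega\|-2\varepsilon>0$, and in particular $E_n\widehat r^{\,2}>0$. Expanding the square in $\widehat\Omega^2$ gives
$$\Big|\int\widehat\Omega^2\,d(H_n-H)\Big|=\Big|n^{-2}\sum_{i,j}\widehat r_i\widehat r_j\,(H-H_n)\{\max(Y_i,Y_j)\}\Big|\le D_nE_n\widehat r^{\,2}.$$
Thus $\widehat\omega\ge\|\widehat\Omega\|^2/E_n\widehat r^{\,2}-D_n$, and the claim follows. □

PROOF OF THEOREM 1: Choose $\eta\in(0,1/2)$ with $\rho'=(1-2\eta)^2/(1+\eta^2)>\rho$, and set
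$$\varepsilon=\eta\sigma_0(Cn^{-\varpi})^{1/2},\qquad t=\varepsilon^2.$$
For each $\mathcal F\in\mathfrak F$, use A3 to fix one $k\in\mathcal F^c\cap\mathcal A$ with $\omega>Cn^{-\varpi}$. Then $\varepsilon\le\eta\|\Omega\|\le\eta\sigma$. If (2.3) and (2.4) hold, Proposition 1 gives
$$\widehat\omega\ge\rho'Cn^{-\varpi}-D_n.$$
The variable $D_n$ does not depend on $\mathcal F$, and it is $o_p(n^{-\varpi})$ by Lemma 1. It therefore suffices to show that (2.3) and (2.4) each fail with probability $o(1/|\mathfrak F|)$, uniformly in $\mathcal F$.

Below, $K$ is a sufficiently large constant and $c$ a sufficiently small positive constant, neither depending on $n$ or $\mathcal F$. By (B1) and (3.1),
$$\log|\mathfrak F|\le s\log(p+1)=o(n^{1/5+\vartheta}),\qquad nt^2/n^{2/5+\vartheta}\to\infty.\tag{A.1}$$
The first relation shows that case 1 is contained in case 2.

*Inequality (2.3).* Cover $\Theta$ by at most $n^{2d}$ nonempty cells, each the intersection of $\Theta$ with a closed cube of side $1/n$. For a cell $Q$, put
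$$Z_Q=\min_{\beta\in Q}(r_\beta+\varepsilon\phi)^2,\qquad R=|X_k|+G+\varepsilon.$$
Then $0\le Z_Q\le R^2$, so $EZ_Q^2\le K$. By the mean value theorem, $(r_\beta+\varepsilon\phi)^2$ varies over $Q$ by at most $2Rn^{-1}\sum_lG_l$. This bound has expectation $O(d/n)=O(n^{-3/5})=o(t)$. Hence (2.2) gives, for large $n$,
$$EZ_Q\ge\sigma^2+2\varepsilon\|\Omega\|-t.$$
If (2.3) fails, then $E_nZ_Q<EZ_Q-t$ for some $Q$. Lemma 2, with $W=-Z_Q$ and $\lambda=t/(2K)$, bounds the probability of this by
$$n^{2d}\exp\{-nt^2/(4K)\}.$$
This is $o(1/|\mathfrak F|)$ by (A.1), because $d\le n^{2/5}$.

*Inequality (2.4).* Conditional Jensen's inequality gives $E|\delta|^m\le2^mE|X_k|^m$ for all $m\ge1$. In case 3, summing the exponential series shows that $E(\delta^4e^{c\delta^2})\le K$. Take $K$ so large that $\lambda=t/(2K)\le c$. Lemma 2 with $W=\delta^2$ then bounds the failure probability by $\exp\{-nt^2/(4K)\}$, which suffices by (A.1).

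In case 2, (B5) similarly gives $E\{(1+\delta^4)e^{c|\delta|}\}\le K$. Put
$$u=(nt)^{1/2},\qquad W=\min(\delta^2,u^2),\qquad\lambda=\min\{t/(2K),\,c/u\}.$$
Since $\lambda W\le c|\delta|$, Lemma 2 applies. Moreover $EW\le\sigma^2$, and $E_nW=E_n\delta^2$ unless some $|\delta_i|$ exceeds $u$. So (2.4) fails with probability at most
$$nKe^{-cu}+e^{-cu/2}+\exp\{-nt^2/(4K)\}.$$
Here $u$ is a constant multiple of $n^{(1-\varpi)/2}$. The bound is therefore $o(1/|\mathfrak F|)$, by (A.1) and the hypothesis of case 2. □

### Appendix C: Proofs of the Complementary Results

PROOF OF THEOREM 2: *The distribution.* For large $n$, let
$$p=\lceil\exp(n^\vartheta/\log n)\rceil,\qquad m=\lfloor n^{1/5}/\log n\rfloor,\qquad s=m+2,$$
$$q=p^{-1/2},\qquad\tau=m\log(1/q),\qquad a=n^{-\varpi/2}.$$
Then $q^m=e^{-\tau}$ and $\tau\sim n^{1/5+\vartheta}/(2\log^2n)$. The assumption $\varpi+2\vartheta>3/5$ gives $an^{1/2}=o(\tau)$.

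Let $U,X_2,X_3$ be independent signs. Let $B\in\{0,1\}$ be independent of them, with $\operatorname{pr}(B=1)/\operatorname{pr}(B=0)=e^{-\tau}$. Given these variables, let $X_4,\dots,X_p$ be independent, uniform on $[-1,1]$ if $B=0$ and uniform on $[-q,q]$ if $B=1$. Put
$$X_1=U+\tau BX_3.$$
Given all of the above, let $Y\in\{0,1\}$ equal $0$ with probability $(2+aU+X_2)/4$. Since $\tau>2$, $U$ is a function of $X_1$, and $\mathcal A=\{1,2\}$.

For $1\notin\mathcal F$, write $\mu=E(X_1\mid\mathbf x_{\mathcal F})=\tau E(BX_3\mid\mathbf x_{\mathcal F})$. When $k=1$ and $2\in\mathcal F$, use the model
$$g(\mathbf x_{\mathcal F},\beta)=\beta X_2+\{1-(\beta/a)^3\}\mu,\qquad\beta\in[-2,2].$$
For all other pairs use (4.1). In every case $\beta_0=0$.

*The hypotheses.* Conditions A2, (B1), (B4), (C1) and (3.1) are immediate. The covariates are centered, and their variances tend to $1$ or $1/3$. The only nonzero covariance between two of them is $\operatorname{cov}(X_1,X_3)\le\tau e^{-\tau}$, so (B3) holds. Rescaling the covariates and their models to unit variance would change neither $\omega$ nor $\widehat\omega$.

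We have $Ee^{|X_k|}\le2e$ for every $k$, and by Jensen's inequality the same holds for the conditional means. At $\beta_0$, the derivative of $g$ is $X_2$ or $1$. This proves (B5). The special model and its first three derivatives are bounded by $2+12a^{-3}|\mu|$, and
$$E(a^{-3}\mu)^8\le a^{-24}\tau^8e^{-\tau}\to0.$$
This proves (B2).

Next, $\delta_{2|\mathcal F}=X_2$ and $\delta_{1|\mathcal F}=U+(\tau BX_3-\mu)$. The term in parentheses is centered, is independent of $(U,X_2)$, and has variance at most $\tau^2e^{-\tau}<1$. Thus (C2) holds, and (4.2) gives
$$\omega_{2|\mathcal F}=1/32,\qquad\omega_{1|\mathcal F}>a^2/64.$$
So A3 holds with $C=1/64$.

*A bad working set.* In the first observation, the number of indices $j\ge4$ with $|X_{1j}|\le q$ stochastically dominates a binomial variable with mean $(p-3)q$, and $m=o\{(p-3)q\}$. With probability tending to one, there are thus at least $m$ such indices. Let $J$ consist of the first $m$, and take $\mathcal F=\{2,3\}\cup J$. Then $\mathcal F\in\mathfrak F_s$ and $\mathcal F^c\cap\mathcal A=\{1\}$.

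For each fixed value of $J$, the posterior odds of $B=1$ on the cube $[-q,q]^J$ are $e^{-\tau}q^{-m}=1$. Off the cube they are zero. Hence
$$\mu=\tfrac12\tau X_3\,\mathbf 1\Big(\max_{j\in J}|X_j|\le q\Big).$$
The set $J$ depends only on the first observation. Outside an event of probability at most $2ne^{-\tau}$, all $B_i$ therefore vanish and no other observation falls in this cube. The residuals are then
$$r_1(\beta)=U_1-\beta X_{12}-\tfrac12\tau X_{13}\{1-(\beta/a)^3\},\qquad r_i(\beta)=U_i-\beta X_{i2}\quad(i\ge2).$$
By Chebyshev's inequality, uniformly in $|\beta|\le2$,
$$E_nr_\beta^2=r_1(\beta)^2/n+1+\beta^2+O_p(n^{-1/2}),\tag{A.2}$$
$$E_n\{r_\beta\mathbf 1(Y=0)\}=(a-\beta)/4+O\{|r_1(\beta)|/n\}+O_p(n^{-1/2}).\tag{A.3}$$

Compare (A.2) at $\widehat\beta$ and at $a$. Since $|r_1(a)|\le2$ and $n^{-1/2}\le a^2$, we obtain
$$r_1(\widehat\beta)=O_p(an^{1/2})=o_p(\tau).$$
The formula for $r_1$ now forces $\widehat\beta/a\to1$ in probability. At $\widehat\beta$, therefore, (A.3) is $o_p(a)$, while (A.2) is at least $1-o_p(1)$. The sample version of (4.2) gives $\widehat\omega_{1|\mathcal F}=o_p(a^2)=o_p(n^{-\varpi})$. □

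PROOF OF COROLLARY 1: The number $\sigma^{-2}$ is a diagonal entry of $\{\operatorname{var}(\mathbf x_{\mathcal F\cup\{k\}})\}^{-1}$, so (B3) implies (C2). In the proof of Theorem 1, only the verification of (2.3) needs to change. Put
$$V=X_k+\varepsilon\phi,\qquad b=\log^2n,\qquad Z_\beta=\min\{(V-\beta^{\mathrm T}\mathbf x_{\mathcal F})^2,\,4b^2\}.$$
Let $h$ be $\beta^{\mathrm T}\mathbf x_{\mathcal F}$ clipped to $[-b,b]$. Then $(V-h)^2\le Z_\beta+4V^2\mathbf 1(|V|>b)$. By (B5), the last term has expectation $o(1/n)$. Thus (2.2) gives, for large $n$ and all $\beta$,
$$EZ_\beta\ge\sigma^2+2\varepsilon\|\Omega\|-t.$$

Let $\Delta$ be the supremum, over open half-spaces of $\mathbb R^{|\mathcal F|+1}$, of the absolute difference between the empirical and true probabilities for $(V,\mathbf x_{\mathcal F})$. The representation
$$Z_\beta=\int_0^{4b^2}\mathbf 1\big(|V-\beta^{\mathrm T}\mathbf x_{\mathcal F}|>z^{1/2}\big)\,dz$$
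shows that $\sup_\beta|E_nZ_\beta-EZ_\beta|\le8b^2\Delta$. So (2.3) holds if $\Delta\le t/(8b^2)$.

The Vapnik–Chervonenkis inequality for half-spaces (Devroye, Györfi and Lugosi, 1996, Chapters 12–13) states that
$$\operatorname{pr}(\Delta>z)\le8(n+1)^{|\mathcal F|+2}\exp(-nz^2/32).$$
At $z=t/(8b^2)$, the quantity $nz^2$ is of order $n^{1-2\varpi}/\log^8n$. The bound is therefore $o(1/|\mathfrak F|)$ by (A.1). □
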